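# MINIMAX RATES FOR REGRESSION MEANS WITH CLOSELY SPACED JUMPS IN THE PRESENCE OF MEASUREMENT ERROR

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine, up to logarithmic factors, the minimax rate for estimating a piecewise smooth regression mean when the explanatory variable is measured with error. The mean has at most $K$ jumps, which may be arbitrarily close to one another but stay away from the ends of the estimation interval. The error distribution is known and ordinary smooth of order $a>1/2$. The response is bounded and may be heteroscedastic, the unknown design density is Hölder continuous and bounded below on the interval, and the loss is integrated $q$th power error, $q\ge2$. The jumps contribute a term whose exponent solves an explicit integer programme involving $K$, $a$ and the smoothness of both the mean and the design density. Least favourable functions can have their jumps on several different scales. For discontinuous piecewise polynomials, uniform design and normal errors, we obtain the exact rate. Its exponent is $1/(4K-2)$ for step functions and tends to $2^{1-2K}$ as the degree grows. The upper bounds rest on a stability inequality for piecewise polynomials that needs no separation of the knots.

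*Key words and phrases:* Change point, deconvolution, discontinuity, errors in variables, minimax rate, super-resolution, wavelets.

## 1. Introduction

In errors-in-variables regression we observe $n$ independent copies $(W_i,Y_i)$ of a pair generated by
$$W=X+U,\qquad Y=g(X)+V,\qquad E(V\mid X)=0. \tag{1.1}$$
The error $U$ has a known distribution and is independent of $(X,V)$. The density $f$ of $X$ is unknown. If $g$ has $\beta$ derivatives and the characteristic function of $U$ decays like $|t|^{-a}$, the optimal rate for estimating $g$ is $n^{-\beta/(2\beta+2a+1)}$ (Fan and Truong (1993)).

Hall, Penev and Tran (2018) took up the case where $g$ has jumps and narrow peaks. They proved that a wavelet estimator is consistent, and left convergence rates open. Without measurement error, wavelet methods accommodate a fixed number of jumps at essentially no cost in integrated squared error (Donoho and Johnstone (1994); Hall and Patil (1995)). We ask what those jumps cost under (1.1).

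For $a>1/2$, bounded responses, interior jumps and a design density bounded below, we show that the minimax integrated $q$th power error, $q\ge 2$, is
$$n^{-q\beta/(2\beta+2a+1)}+n^{-1/(2\Lambda_K)}$$
up to logarithmic factors. Here $K$ bounds the number of jumps and $\Lambda_K$ is given at (2.3). The lower bounds use the fact that (1.1) allows the distribution of $V$ to depend on $X$.

The result has three consequences. First, for a single jump the second term is smaller than the bias of wavelet estimators truncated at the usual resolution. Second, that term depends on the smoothness of $f$ whenever $f$ is rougher than the pieces of $g$. Comte and Taupin (2007) found that their ratio estimator was slowed by a rough design, and asked for an alternative. With one jump, no estimator can remove the effect of the design from the second term. Third, nearby jumps conceal one another. For piecewise polynomials of high degree under normal errors, the exponent of the rate is exponentially small in $K$.

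The closest earlier work is of two kinds. Neumann (1997) and Goldenshluger, Tsybakov and Zeevi (2006) found optimal rates for locating one jump in density and white noise deconvolution, where there is no design density. Boysen, Bruns and Munk (2009) treated a fixed step function in inverse regression, and Kang et al. (2015) studied jump detection with errors in variables. The second kind concerns colliding point masses. There the power $2K-1$ governs both super-resolution (Donoho (1992); Batenkov, Goldman and Yomdin (2021)) and the estimation of mixtures (Heinrich and Kahn (2018); Wu and Yang (2020)). We recover that power for step functions, and show that it already fails for piecewise linear functions with two knots. We know of no earlier sharp result for colliding jumps between nonconstant pieces.

Section 2 introduces the estimator and the exponent, Section 3 gives examples, and Section 4 states the theorems. All proofs are in the Supplementary Materials that follow.

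## 2. Methodology

### 2.1. Piecewise smooth regression means

For $\sigma>0$, the $C^\sigma$ norm of a function on an interval is the sum of the supremum norms of its derivatives of orders $0,\dots,\lceil\sigma\rceil-1$ and the Hölder seminorm, of order $\sigma-\lceil\sigma\rceil+1$, of the last of these.

Fix $\beta,\gamma>0$ and $L\ge5$. Let $\mathcal P_K$ be the class of distributions of $(X,Y)$ such that:

- (a) $|Y|\le1$, and $X$ has a density $f\le L$ on $\mathbb R$;
- (b) on $[-1,1]$, $f\ge1/L$ and the $C^\gamma$ norm of $f$ is at most $L$;
- (c) there are at most $K$ points in $[-1/2,1/2]$, called knots, that divide $[-1,1]$ into pieces on each of which the $C^\beta$ norm of $g$ is at most $L$.

Nothing is assumed about the spacing of the knots, and the jumps may be arbitrarily small.

### 2.2. A wavelet criterion

Write $F^{Ft}(t)=\int e^{itx}F(x)\,dx$, and fix an integer $r>a+1$. Take a compactly supported orthonormal wavelet basis of class $C^r$ whose mother wavelet has $r$ vanishing moments (Daubechies (1992)). Let $k(\xi)\ge0$ be the level of a basis function $\xi$, with father wavelets at level $0$. Put
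$$\xi^*(w)=\frac1{2\pi}\int e^{-itw}\frac{\xi^{Ft}(t)}{f_U^{Ft}(-t)}\,dt .$$
Then $E\{\xi^*(W)\}=\int\xi f$ and $E\{Y\xi^*(W)\}=\int\xi gf$. This device is standard; see, for example, Chichignoud et al. (2017).

We measure the fit of a candidate pair $(\tilde g,\tilde f)$ by
$$S(\tilde g,\tilde f)=\max_\xi\ \max_{p\in\{0,1\}}\ 2^{-ak(\xi)}\Big|\frac1n\sum_{i=1}^nY_i^p\,\xi^*(W_i)-\int\xi\,\tilde g^p\tilde f\,\Big| .$$
The first maximum is over those $\xi$ whose support meets $[-1,1]$ and for which $2^{k(\xi)}\le n^{1/(2a+1)}$.

For each $k\ge0$, fix a countable set of pairs $(\tilde g,\tilde f)$ from $\mathcal P_k$ that is dense for the $L_1$ distance between the pairs $(\tilde g\tilde f,\tilde f)$. Let $(\hat g,\hat f)$ be the first pair, for the smallest possible $k$, such that
$$S(\hat g,\hat f)\le2\epsilon_n,\qquad \epsilon_n=C_0(n^{-1}\log n)^{1/2}. \tag{2.1}$$
Here $C_0$ is a large constant. If there is no such pair, put $\hat g=0$.

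The idea of minimising the number of jumps under a multiscale constraint is that of Frick, Munk and Sieling (2014). Our estimator uses $\beta$, $\gamma$ and $L$, but not $K$. We do not address its computation.

### 2.3. Cascades of knots

The difference of two functions with $K$ knots can have $2K-1$ short pieces. It is hard to detect when many of its moments vanish.

To see how this happens, take $K=2$ and start with a piece of height 1 and width $w$. Two further constant pieces, of width comparable to $w$, can cancel the moments of orders 0 and 1. They leave a moment of size $w^3$. If the last piece is instead linear, with bounded slope and width $w^{2/3}$, then the moment of order 2 can be cancelled as well. What is left has the smaller size $w^{10/3}$. In general, successive pieces become longer, and the $j$th one cancels $d_j$ more moments. A final smooth perturbation, of either $g$ or $f$, cancels the rest.

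This leads to the following definition. Put
$$s=\min(\beta,\gamma),\qquad D=\lceil s\rceil,\qquad N=2K-1,\qquad \alpha=a-\tfrac12 .$$
Call a sequence of integers $1\le d_1\le\dots\le d_{N-1}\le D$ *admissible*. For such a sequence let $d_N=s+1$, $m_0=0$ and $m_j=d_1+\dots+d_j$. Let $c_j=\min(m_j,\alpha)$ for $j<N$, and $c_N=\alpha$. Define $\lambda_0=1$ and
$$\lambda_j=\prod_{i=1}^j\Big(1+\frac{c_i-c_{i-1}}{m_i}\Big). \tag{2.2}$$
Taking maxima over admissible sequences, put
$$\Lambda_K=\max\lambda_N,\qquad \Gamma_{K,D}=\max\prod_{j=1}^{N-1}\Big(1+\frac{d_j}{m_j}\Big). \tag{2.3}$$

## 3. Numerical Examples

For one jump,
$$\frac1{2\Lambda_1}=\frac{s+1}{2s+2a+1}. \tag{3.1}$$
This has the form found by Goldenshluger, Tsybakov and Zeevi (2006) for a jump location. They required derivatives to match across the jump, whereas here one-sided smoothness suffices.

The choice $d_1=\dots=d_{N-1}=1$ gives
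$$\Lambda_K\ge\min\Big\{\alpha+1,\ \frac{N(s+1+\alpha)}{s+N}\Big\}\ge\Lambda_1. \tag{3.2}$$
The first inequality is an equality if $s\le1$.

Since $m_i\ge c_{i-1}+1$, the $i$th factor in (2.2) is at most $(c_i+1)/(c_{i-1}+1)$. Hence $\Lambda_K\le\alpha+1$. Equality requires $d_i=1$ whenever $c_i>c_{i-1}$, and so holds exactly when $N-1\ge\alpha$. Thus $1/(2\Lambda_K)$ takes its smallest possible value, $1/(2a+1)$, if and only if $K\ge(2a+3)/4$.

Table 1. Values of $1/(2\Lambda_K)$. Laplace errors have $a=2$.

| $a$ | $s$ | $K=1$ | $K=2$ | $K\ge3$ |
|---|---|---|---|---|
| 2 | 1 | 2/7 | 1/5 | 1/5 |
| 2 | 2 | 1/3 | 1/5 | 1/5 |
| 4 | 1 | 2/11 | 4/33 | 1/9 |
| 4 | 8 | 9/25 | 18/125 | 1/9 |

The entry $18/125$ comes from $(d_1,d_2)=(1,2)$, so the first inequality in (3.2) can be strict.

Also $\Gamma_{K,1}=2K-1$ and $\Gamma_{2,D}=(4D+2)/(D+1)$. Each factor in $\Gamma_{K,D}$ is at most 2, and is close to 2 if the $d_j$ increase rapidly. Therefore $\Gamma_{K,D}\to4^{K-1}$ as $D\to\infty$.

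## 4. Theoretical Properties

**Assumption A1.** The function $f_U^{Ft}$ is continuously differentiable and, for some $a>1/2$ and $C_1>0$ and all $t$,
$$|f_U^{Ft}(t)|\ge C_1^{-1}(1+|t|)^{-a},\qquad |f_U^{Ft}(t)|+|(f_U^{Ft})'(t)|\le C_1(1+|t|)^{-a}.$$

Fix $q\ge2$ and $K\ge1$. Define
$$R_n(\tilde g,\mathcal P)=\sup_{\mathcal P}E\int_{-1}^1|\tilde g-g|^q,\qquad \theta_K=\min\Big(\frac{q\beta}{2\beta+2a+1},\ \frac1{2\Lambda_K}\Big).$$
Below, infima are over all estimators, and $c,C>0$ do not depend on $n$.

**Theorem 1.** *If Assumption A1 holds and $C_0$ is large enough, then for all large $n$ the estimator at (2.1) satisfies*
$$c\,n^{-\theta_K}\le\inf_{\tilde g}R_n(\tilde g,\mathcal P_K)\le R_n(\hat g,\mathcal P_K)\le C(n^{-1}\log n)^{\theta_K},$$
*except that, if $a-1/2$ is an integer, the lower bound is to be read as $c(n\log n)^{-\theta_K}$.*

The same estimator benefits automatically from separation. Let $\mathcal P_{K,\delta}\subset\mathcal P_K$ be the subclass in which $g$ has exactly $K$ knots, at least $\delta$ apart, and jumps by at least $\delta$ in absolute value at each.

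**Theorem 2.** *Under the conditions of Theorem 1, $R_n(\hat g,\mathcal P_{K,\delta})\le C(n^{-1}\log n)^{\theta_1}$ for each fixed $\delta>0$. If $\delta$ is small enough, then $\inf_{\tilde g}R_n(\tilde g,\mathcal P_{K,\delta})\ge c\,n^{-\theta_1}$.*

**Remark 1.** Take Laplace errors, $q=\beta=2$ and $K=1$. The exponent is $1/3$ if $\gamma\ge2$, and falls to $1/5$ as $\gamma\downarrow0$. Without knots, the bound (S.7) below gives the exponent $4/9$ for every $\gamma>0$. The latter agrees with the design adaptivity of local polynomials (Delaigle, Fan and Carroll (2009)).

**Remark 2.** At level $k$, a jump produces wavelet coefficients of order $2^{-k/2}$, while deconvolved empirical coefficients have standard error of order $n^{-1/2}2^{ak}$. Wavelet estimators are therefore usually truncated at $2^k=O(n^{1/(2a+1)})$. With continuous, compactly supported wavelets, any such estimator has integrated squared error at least $c\,n^{-1/(2a+1)}$ when $g$ is a step at 0. To see this, rescale $[-2^{-k},2^{-k}]$ to $[-1,1]$. The estimator then lies in a fixed finite-dimensional space of continuous functions, which is at positive distance from the step. In the example of Remark 1 with $\gamma\ge2$, its exponent is at best $1/5$ instead of $1/3$.

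Next we allow normal errors. For any integer $D\ge1$, let $\mathcal Q_{K,D}$ be the class in which $|Y|\le1$, $X$ is uniform on $[-1,1]$, and $g$ has at most $K$ knots in $[-1/2,1/2]$. Each piece of $g$ is a polynomial of degree less than $D$, with coefficients bounded by $L$.

**Theorem 3.** *If $U$ has any known distribution with all moments finite, then*
$$\inf_{\tilde g}R_n(\tilde g,\mathcal Q_{K,D})\le C\,n^{-1/(2\Gamma_{K,D})}.$$
*If $U$ is normal $N(0,\sigma^2)$ with $\sigma>0$, the left side is also at least $c\,n^{-1/(2\Gamma_{K,D})}$ for all large $n$.*

The upper bounds follow from a deterministic inequality. A *test function* on an interval $I$ is a function $\phi\in C^r(\mathbb R)$ that vanishes outside $I$ and satisfies $|\phi^{(k)}|\le|I|^{-k}$ for $0\le k\le r$.

**Proposition 1.** *Fix positive integers $N,D,r$ and $\alpha>0$. Let $0<h\le1$ and $\epsilon>0$. Suppose that $F$ vanishes outside $N$ consecutive intervals, each of length at most $h$, and that on each of them it is a polynomial of degree less than $D$ with $|F^{(i)}|\le1$ for all $i\ge0$. Suppose also that*
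$$\Big|\int F\phi\Big|\le\epsilon|I|^{-\alpha} \tag{4.1}$$
*for every test function $\phi$ on every interval $I$ with $|I|\le h$. Then, for some admissible sequence,*
$$\Big(\int F^2\Big)^{\lambda_{N-1}}h^{\alpha-c_{N-1}}\le C\epsilon, \tag{4.2}$$
*where $C$ depends only on $N,D,r$ and $\alpha$.*

**Remark 3.** The upper bounds cover compactly supported designs, and bounded errors $V$ that are independent of $X$. The lower bounds use binary responses and, in Theorems 1 and 2, a design supported on the whole line. We do not claim them for those smaller models.

## Supplementary Materials

We write $A\lesssim B$ if $A/B$ is bounded, and $A\asymp B$ if $A\lesssim B\lesssim A$.

### S1. Proof of Proposition 1

Put $\mu=\int F^2$. If the proposition fails, there is a sequence of triples $(F,h,\epsilon)$ satisfying its hypotheses along which $\epsilon/(\mu^{\lambda_{N-1}}h^{\alpha-c_{N-1}})\to0$ for every admissible sequence. In this proof, order relations refer to that sequence of triples, and $A\ll B$ means $A/B\to0$. By passing to subsequences, we may assume that any two positive quantities we compare satisfy either $A\ll B$ or $A\gtrsim B$.

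A partition of unity extends (4.1), up to a constant, to intervals of length $O(h)$.

*Step 1: Scales.* Translate so that the piece contributing most to $\mu$ is $[-l_0,l_0]$. Let $\omega_0$ be $l_0$ times the supremum of $|F|$ on that piece. By equivalence of norms on polynomials, $\mu\asymp\omega_0^2/l_0$.

Call the endpoints of the pieces knots. Let $\tau_1,\dots,\tau_{N-1}$ be the knots other than $\pm l_0$, ordered so that $l_j=|\tau_j|$ is nondecreasing. For $j=0,1,\dots$ define recursively
$$d_j=\max\{d\in\{1,\dots,D\}:\ l_j^d\gtrsim\omega_j\},\qquad p_j=d_0+\dots+d_j-1,\qquad \omega_{j+1}=\omega_j\Big(\frac{l_j}{l_{j+1}}\Big)^{p_j}.$$
Since $\omega_0\le l_0$ and $\omega_j$ is nonincreasing, the $d_j$ are well defined and nondecreasing. In particular, $d_1,\dots,d_{N-1}$ is admissible. By maximality,
$$l_j^{d}\ll\omega_j\quad\text{for } d_j<d\le D. \tag{S.1}$$

Call $j$ a *gap* if $j=N-1$ or $l_j\ll l_{j+1}$. If $j$ is not a gap, then $l_{j+1}\asymp l_j$, $\omega_{j+1}\asymp\omega_j$ and $d_{j+1}=d_j$.

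*Step 2: Moments.* Let $[\,\cdot\,]_\tau$ denote the jump at $\tau$. For smooth $\Psi$, integration by parts gives
$$\int F\Psi^{(D)}=\sum_\tau T_\tau(\Psi),\qquad T_\tau(\Psi)=\sum_{v=0}^{D-1}(-1)^{v+1}[F^{(v)}]_\tau\,\Psi^{(D-1-v)}(\tau). \tag{S.2}$$
Let $Z_j$ be the sum of $T_\tau$ over $\tau\in\{-l_0,l_0,\tau_1,\dots,\tau_j\}$. Put
$$M_{jk}=l_j^{D-k}Z_j(x^k),\qquad \Omega_j=\max_{0\le k\le D+p_j}|M_{jk}|.$$

Fix a smooth $\chi$ that equals 1 on $[-3/2,3/2]$ and vanishes outside $(-2,2)$. Let $\phi_k(u)=\{\chi(u)u^k\}^{(D)}$. If $l\ge l_j$ and $[-2l,2l]$ contains no knots other than those in $Z_j$, then (S.2) gives
$$l^{D-k}Z_j(x^k)=\int F(x)\,\phi_k(x/l)\,dx. \tag{S.3}$$

We show by induction that, for every gap $j$,
$$\Omega_j\gtrsim\omega_j,\qquad |M_{jk}|\lesssim\Omega_j\ \text{ for each fixed }k\ge0. \tag{S.4}$$

*Step 3: The first gap.* Let $j$ be the first gap. Put $l=l_j\asymp l_0$, $d=d_0$ and $G(u)=lF(lu)/\omega_0$. Then $p_j=(j+1)d-1$ and $\int G^2\lesssim1$.

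Eventually, the only knots of $G$ in $[-2,2]$ are $j+2$ points of $[-1,1]$. Each of the two pieces adjoining these from outside either has $G=0$ or has length tending to infinity. The bound on $\int G^2$ therefore forces $G\to0$ uniformly on both.

Consider the $j+1$ inner pieces. Those whose length tends to zero contribute $o(1)$ to $\int|G|$, by the Cauchy–Schwarz inequality. On each of the others, $G$ converges along a subsequence to a polynomial. That polynomial has degree less than $d$, because $|G^{(v)}|\le l^{v+1}/\omega_0\to0$ for $d\le v<D$, by (S.1).

Thus $G\to G_\infty$ in $L_1[-2,2]$, where $G_\infty$ vanishes outside at most $j+1$ consecutive subintervals of $[-1,1]$ and has degree less than $d$ on each. By the choice of $\omega_0$, it is not identically zero. It has at most $(j+1)d-1=p_j$ sign changes, so it is not orthogonal to all polynomials of degree at most $p_j$. By (S.3),
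$$M_{jk}/\omega_0\to\int G_\infty(u)\,(u^k)^{(D)}\,du .$$
The limit is finite for each $k$, and nonzero for some $k\le D+p_j$. This proves (S.4) for the first gap.

*Step 4: From one gap to the next.* Let $i<j$ be consecutive gaps, and assume (S.4) for $i$. Put $l=l_j$ and $d=d_j$. Then
$$l_i\ll l,\qquad p_j=p_i+(j-i)d,\qquad \omega_j\asymp\omega_i(l_i/l)^{p_i}.$$
Define
$$A_k=l^{D-k}Z_i(x^k)=M_{ik}(l_i/l)^{k-D},\qquad A=\max_{k\le D+p_i}|A_k|.$$
We have $A\ge\Omega_i(l_i/l)^{p_i}\gtrsim\omega_j$. For fixed $k>D+p_i$, we have $|A_k|\lesssim\Omega_i(l_i/l)^{p_i+1}\ll A$.

As in Prony's method, we now choose polynomials that annihilate the new knots. We annihilate only the jumps in $F,\dots,F^{(d-1)}$, since (S.1) makes the others negligible.

For $k<D-d$, let $\Psi_k(u)=u^k$. For $k\ge D-d$, let $\Psi_k$ be the polynomial whose lowest term is $u^k$ and whose derivative of order $D-d$ is proportional to
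$$u^{k-D+d}\prod_{t=i+1}^j(1-lu/\tau_t)^d .$$
Write $\Psi_k(u)=\sum_v\psi_{kv}u^v$. Since $1\le|l/\tau_t|\lesssim1$, the coefficients are bounded. For $k\ge D-d$ the degree is exactly $k+(j-i)d$, and the leading coefficient is bounded away from zero.

For $i<t\le j$, the derivatives of $\Psi_k$ of orders $D-d,\dots,D-1$ vanish at $\tau_t/l$. Hence only the terms with $v\ge d$ in (S.2) contribute to $T_{\tau_t}\{l^D\Psi_k(\cdot/l)\}$. Each is $O(l^{v+1})$, which is $o(A)$ by (S.1). Therefore, for each fixed $k$,
$$\sum_v\psi_{kv}M_{jv}=\sum_{k\le v\le D+p_i}\psi_{kv}A_v+o(A). \tag{S.5}$$

For $k\le D+p_i$, the degree of $\Psi_k$ is at most $D+p_j$, so the left side is $O(\Omega_j)$. The sums on the right form a triangular system with unit diagonal and bounded entries. Thus $A\lesssim\Omega_j+o(A)$, and so $\Omega_j\gtrsim A\gtrsim\omega_j$.

For $k>D+p_i$, the right side of (S.5) is $o(A)$. This bounds $M_{j,k+(j-i)d}$ in terms of $\Omega_j$ and moments of lower order. Induction on $k$ gives the second part of (S.4).

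*Step 5: Conclusion.* At a gap $j$, apply (S.3) with $l=l_j$, together with (S.4) and (4.1). For $j=N-1$, do the same with $l=Nh$. This gives
$$\omega_jl_j^\alpha\lesssim\epsilon,\qquad \omega_{N-1}(l_{N-1}/h)^{p_{N-1}}\lesssim\epsilon h^{-\alpha}. \tag{S.6}$$
The first bound extends to every $j$, by comparison with the next gap.

Put $c_j'=\min(p_j,\alpha)$ and $B_j=\omega_jl_j^{c_j'}$. Let $J$ be the first index with $p_J\ge\alpha$, or $J=N-1$ if there is none. In either case (S.6) gives
$$B_J\,h^{\alpha-c'_{N-1}}\lesssim\epsilon .$$

Since $l_0^{d_0}\gtrsim\omega_0$, we have $B_0\ge\omega_0l_0^{d_0-1}\gtrsim\mu$. For $1\le j\le J$ we have $B_{j-1}=\omega_jl_j^{p_{j-1}}\lesssim l_j^{p_j}$, and so
$$B_j=B_{j-1}\,l_j^{c_j'-c_{j-1}'}\gtrsim B_{j-1}^{\,1+(c_j'-c_{j-1}')/p_j}.$$

Now $p_j\ge m_j$. It follows that $c'_{N-1}\ge c_{N-1}$, and that
$$c_j'-c_{j-1}'=\min\{d_j,(\alpha-p_{j-1})_+\}\le c_j-c_{j-1}.$$
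As $\mu\lesssim1$ and $h\le1$, we conclude that $\mu^{\lambda_{N-1}}h^{\alpha-c_{N-1}}\lesssim\epsilon$. This is a contradiction. ∎

### S2. Upper bounds in Theorems 1 and 2

**Lemma 1.** *Let $|I|=l\le2$. Suppose that, on $I$, $F$ has bounded $C^\sigma$ norm and $\pi$ is a function with $\pi\asymp1$. If $|\int F\pi\phi|\le\eta l$ for all test functions $\phi$ on $I$, then $\sup_I|F|\lesssim l^\sigma+\eta$. The term $l^\sigma$ can be dropped if $F$ is a polynomial of degree less than $\sigma$.*

*Proof.* Let $Q$ be a Taylor polynomial with $|F-Q|\lesssim l^\sigma$ on $I$, and put $A=\sup_I|Q|$. We may assume $A>0$. Let $\chi_I$ be a fixed nonnegative smooth bump, rescaled to $I$. By equivalence of norms on polynomials, $\phi=c\chi_IQ/A$ is a test function for a small constant $c$, and $\int Q\pi\phi\gtrsim Al$. Hence $Al\lesssim\eta l+l\sup_I|F-Q|$. ∎

*Step 1: Stochastic error.* Write $\epsilon=\epsilon_n$. For $\xi$ of level $k$, Assumption A1 gives $\|\xi^*\|_2\lesssim2^{ak}$ and $\|\xi^*\|_\infty\lesssim2^{(a+1/2)k}$. The density of $W$ is at most $L$. The criterion $S$ involves $O(n)$ basis functions, and $2^{k/2}\epsilon\to0$ uniformly over them. Bernstein's inequality therefore shows that, for large $C_0$, $S(g,f)\le\epsilon$ with probability $1-O(n^{-1})$. Since the loss is bounded, we may work on that event.

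On it, (2.1) has a solution with at most $K$ knots. Put $\Delta=\hat g-g$ and $H=\hat g\hat f-gf$. Let $F$ denote either $H$ or $\hat f-f$. Then $|\int F\xi|\lesssim\epsilon2^{ak}$ for every $\xi$ whose support meets $[-1,1]$. At the levels used in $S$, this follows from (2.1). At higher levels it holds because $|\int F\xi|\lesssim2^{-k/2}\le n^{-1/2}2^{ak}$.

Expand a test function $\phi$ on $I\subset[-1,1]$ in the basis, and put $z_k=2^k|I|$. If $z_k\le1$, level $k$ has $O(1)$ nonzero coefficients, each $O(2^{k/2}|I|)$. Otherwise it has $O(z_k)$, each $O(2^{-k/2}z_k^{-r})$. Hence
$$\Big|\int F\phi\Big|\lesssim\epsilon|I|^{-\alpha}\sum_k z_k^{\alpha+1}\min(1,z_k^{-r})\lesssim\epsilon|I|^{-\alpha}.$$
So, up to a constant, $H$ and $\hat f-f$ satisfy (4.1) for all $I\subset[-1,1]$.

*Step 2: Long pieces.* Define $h\le h_\beta$ by
$$h^{s+1+\alpha}=h_\beta^{\beta+1+\alpha}=\epsilon .$$
Lemma 1, with $l=h$, gives $|\hat f-f|\lesssim h^s$ on $[-1,1]$.

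The knots of $g$ and $\hat g$ divide $[-1,1]$ into at most $2K+1$ pieces. Let $I$ be an interval of length $l$ within one piece, and $\phi$ a test function on $I$. On $I$ we have $g=Q+O(l^\beta)$ for a Taylor polynomial $Q$, and $Q\phi$ is a bounded multiple of a test function. The identity $\Delta\hat f=H-g(\hat f-f)$ then gives $|\int\Delta\hat f\phi|\lesssim\epsilon l^{-\alpha}+l^{\beta+1}$. By Lemma 1,
$$\sup_I|\Delta|\lesssim l^\beta+\epsilon l^{-\alpha-1}. \tag{S.7}$$

Pieces of length at least $h_\beta$ therefore contribute $O(h_\beta^{q\beta})$ to $\int|\Delta|^q$. A piece of length $l\in(h,h_\beta)$ contributes $O(\epsilon^2l^{-2\alpha-1})=O(h^{2s+1})$, since $|\Delta|^q\lesssim\Delta^2$. Moreover, $\Delta$ and $H$ are both $O(h^s)$ on every piece longer than $h$.

*Step 3: Short pieces.* Consider a maximal run of consecutive pieces of length at most $h$. The two end pieces of $[-1,1]$ have length at least $1/2$, so the run has at most $N=2K-1$ pieces.

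On each of them $H$ has bounded $C^s$ norm. Let $F$ equal a Taylor polynomial of $H$, of degree $D-1$, on each piece of the run, and let $F=0$ elsewhere. Then $|F-H|\lesssim h^s$ on the run and on the two adjacent long pieces. For a test function on an interval with $|I|\le h$, it follows that
$$\Big|\int F\phi\Big|\lesssim\epsilon|I|^{-\alpha}+h^s|I|\lesssim\epsilon|I|^{-\alpha}.$$

Apply Proposition 1 to a constant multiple of $F$, adding pieces on which $F=0$ if there are fewer than $N$. Let $\mu=\int F^2$.

- If $c_{N-1}=\alpha$, then $\lambda_N=\lambda_{N-1}$, and (4.2) says that $\mu^{\lambda_N}\lesssim\epsilon$.
- Otherwise $c_{N-1}=m_{N-1}$, and (4.2) says that $\mu^{\lambda_{N-1}}\lesssim h^{m_N}$. Here $\lambda_N=\lambda_{N-1}(s+1+\alpha)/m_N$, so again $\mu^{\lambda_N}\lesssim\epsilon$.

Thus $\mu\lesssim\epsilon^{1/\Lambda_K}$. On the run, $|\Delta|\lesssim|F|+h^s$. By (3.2), $h^{2s+1}\le h^{s+1}=\epsilon^{1/\Lambda_1}\le\epsilon^{1/\Lambda_K}$. Adding the contributions gives
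$$\int_{-1}^1|\Delta|^q\lesssim h_\beta^{q\beta}+\epsilon^{1/\Lambda_K}\lesssim(n^{-1}\log n)^{\theta_K}.$$
This is the upper bound in Theorem 1.

*Step 4: Separated jumps.* In the setting of Theorem 2, put $\delta'=\min(\delta/3,1/4)$. Suppose that $\hat g$ has no knot within $\delta'$ of a knot $\tau$ of $g$. Then (S.7) makes $\Delta$ uniformly $o(1)$ on both sides of $\tau$, although it jumps there by at least $\delta$. For large $n$ this is impossible.

Since $\hat g$ has at most $K$ knots, it has exactly one near each knot of $g$, and no others. Every run then consists of one piece, and Step 3 applies with $N=1$. ∎

### S3. Construction of a cascade

Fix an admissible sequence. Let $J\ge1$ be the first index with $c_J=\alpha$, so that $\lambda_J=\lambda_N$. Put $\nu_j=m_j$ for $j<N$, and $\nu_N=\lfloor\alpha\rfloor+1$. Then $\nu_{J-1}<\alpha\le\nu_J$.

**Lemma 2.** *Fix $\eta>0$. For all small $w>0$ there are a number $l$, equal to a constant times a positive power of $w$, and a function $F=F_0+F_1$ supported in $[0,l]$, with the following properties.*

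*(a) $F_0=1$ on $[0,w)$. It has at most $2K$ knots, and its pieces are polynomials of degree less than $D$ whose coefficients are bounded independently of $w$ and $\eta$.*

*(b) If $J<N$ then $F_1=0$. If $J=N$, then $l^{s+1+\alpha}\asymp w^{\lambda_N}$, $F_0$ is supported in $[0,l/2]$, and $F_1(x)=l^s\zeta(x/l)$. Here $\zeta$ is smooth, is supported in $[1/2,1]$, and satisfies $|\zeta^{(k)}|\le\eta$ for $k\le D$.*

*(c) $\int x^kF=0$ for $0\le k<\nu_J$. For $\nu\in\{\nu_{J-1},\nu_J\}$, $\int|x|^\nu|F|\lesssim w^{\lambda_N}l^{\nu-\alpha}$.*

*Proof.* Put $y_0=d_0=1$, and $y_j=\lambda_{j-1}/m_j$ for $1\le j\le J$. For $j<J$, (2.2) gives $\lambda_j=y_j(m_j+d_j)$. Since $d_{j+1}\ge d_j$, it follows that $y_{j+1}\le y_j$.

For a large constant $\rho\ge2$, define
$$l_j=\rho^jw^{y_j},\qquad l=l_J,\qquad \omega_0=w,\qquad \omega_j=\omega_{j-1}(l_{j-1}/l_j)^{\nu_{j-1}}.$$
Then $l_j\ge\rho l_{j-1}$. By induction, $\omega_j$ equals $w^{y_jd_j}$ times a nonpositive power of $\rho$. Also $y_J(d_J+\alpha)=\lambda_J$. Hence, for $j\ge1$,
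$$\omega_j\le\rho^{-1}l_j^{d_j},\qquad \omega_j\asymp l_j^{d_j},\qquad \omega_Jl_J^\alpha\asymp w^{\lambda_N}. \tag{S.8}$$
We shall also use the identity
$$\frac{\omega_il_i^k}{\omega_{i-1}l_{i-1}^k}=\Big(\frac{l_i}{l_{i-1}}\Big)^{k-\nu_{i-1}}. \tag{S.9}$$

For $j<N$, let $\chi_j$ be the indicator of $[l_{j-1}/l_j,1)$. Let $\chi_N$ be a fixed nonnegative smooth bump supported in $[1/2,1]$. We seek $F$ in the form
$$F(x)=1_{[0,w)}(x)+\sum_{j=1}^J\frac{\omega_j}{l_j}\,\chi_j(x/l_j)\,Q_j(x/l_j),\qquad \deg Q_j<\nu_j-\nu_{j-1}.$$
The conditions $\int x^kF=0$, for $k<\nu_J$, form a square linear system for the coefficients of the $Q_j$. Let the $j$th block of equations be those with $\nu_{j-1}\le k<\nu_j$, each divided by $\omega_jl_j^k$.

By (S.9), the right-hand sides and the blocks below the diagonal are bounded, and the blocks above it are $O(1/\rho)$. These bounds are uniform in $w$ and $\rho$. The $j$th diagonal block is the Gram matrix of the monomials for the weight $\chi_j(u)u^{\nu_{j-1}}$, so it has a uniformly bounded inverse. For large $\rho$ the system therefore has a solution that is bounded uniformly in $w$ and $\rho$.

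Let $F_1$ be the term with $j=N$, if there is one, and let $F_0$ be the rest. Parts (a) and (b) follow from (S.8), on taking $\rho$ large and then $w$ small. For $\nu\ge\nu_{J-1}$, (S.9) gives
$$\int|x|^\nu|F|\lesssim\sum_{j=0}^J\omega_jl_j^\nu\lesssim\omega_Jl^\nu .$$
Together with (S.8), this proves (c). ∎

We next split $F_0$ between two functions with $K$ knots each. Write $F_0=\sum_\tau P_\tau1_{[\tau,\infty)}$, adding zero terms so that there are exactly $2K$. The polynomials $P_\tau$ have bounded coefficients and sum to zero, and the one for $\tau=0$ equals 1.

Let $G_0$ be the sum of the $K$ terms with the largest values of $P_\tau(0)$, and let $G_1=G_0-F_0$. Each of $G_0$ and $G_1$ has at most $K$ knots and vanishes for $x<0$. To the right of the support of $F_0$, both equal the same polynomial $P$.

Finally, $P(0)\ge1/2$. Indeed, $2P(0)$ is the sum of the $K$ largest values of $P_\tau(0)$ minus the sum of the $K$ smallest. This is at least the largest minus the smallest, which is at least 1.

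### S4. Lower bounds in Theorems 1 and 2

Let $Y$ take the values $\pm1$, and put $f_0(x)=\frac14\min(1,x^{-2})$. All regression means below are set to zero outside $[-1,1]$. They contain a small constant factor $\kappa$, chosen so that they are bounded by $1/2$ and their pieces have $C^\beta$ norm at most $L$.

Under $(g,f)$, the density of $(W,Y)$ at $(v,y)$ is $\frac12\{(f+ygf)*f_U\}(v)$. When $f=f_0$, this is at least a constant times $(1+v^2)^{-1}$.

Define $\|F\|_{-a}^2=\int|F^{Ft}(t)|^2(1+|t|)^{-2a}dt$. Multiplication by a smooth, compactly supported function is bounded for this norm. So $\|xF\|_{-a}\lesssim\|F\|_{-a}$ when $F$ is supported in $[-1,1]$. As in Fan (1991), Parseval's identity and Assumption A1 then bound the chi-squared divergence for one observation:
$$\chi^2\lesssim\|g_0f_0-g_1f_1\|_{-a}^2+\|f_0-f_1\|_{-a}^2, \tag{S.10}$$
provided that $f_1=f_0$ outside $[-1,1]$.

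*The jump term.* Apply Lemma 2 with a sequence for which $\lambda_N=\Lambda_K$. By part (c) and Taylor expansion of $e^{itx}$,
$$|F^{Ft}(t)|\lesssim w^{\Lambda_K}l^{-\alpha}\min\{(l|t|)^{\nu_{J-1}},(l|t|)^{\nu_J}\}.$$
Recall that $2a=2\alpha+1$ and $\nu_{J-1}<\alpha\le\nu_J$. Splitting the integral at $|t|=1/l$ gives
$$\|F\|_{-a}^2\lesssim w^{2\Lambda_K}. \tag{S.11}$$
An extra factor $\log(1/w)$ is needed if $\nu_J=\alpha$. That can happen only if $\alpha$ is an integer and $J<N$.

If $J<N$ or $\beta\le\gamma$, take
$$g_0=\kappa G_0,\qquad g_1=\kappa(G_1-F_1),\qquad f_1=f_0 .$$
Both pairs belong to $\mathcal P_K$, and $g_0f_0-g_1f_1=\kappa F/4$.

If $J=N$ and $\gamma<\beta$, we move $F_1$ into the design. Let $e_+=F_1/(4P)$ on $[l/2,l]$, where $P\ge1/3$ for small $w$, and let $e_+=0$ elsewhere. Let $e_-(x)=l^s\chi_N(-x/l)Q(x/l)$. Here $Q$ has degree less than $\nu_N$, and is chosen so that $e=e_++e_-$ has vanishing moments of orders $0,\dots,\nu_N-1$. This is a linear system with a fixed Gram matrix, so the coefficients of $Q$ are $O(\eta)$. As $s=\gamma$, the $C^\gamma$ norm of $e$ is $O(\eta)$. Take
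$$g_0=\kappa G_0,\qquad g_1=\kappa G_1,\qquad f_1=f_0-e .$$
For small $\eta$, both pairs belong to $\mathcal P_K$. Since $G_1e=F_1/4$, again $g_0f_0-g_1f_1=\kappa F/4$. Also $|e^{Ft}(t)|\lesssim l^{s+1}\min\{1,(l|t|)^{\nu_N}\}$, and so
$$\|e\|_{-a}\lesssim l^{s+1+\alpha}\asymp w^{\Lambda_K}.$$

In both cases $\int|g_0-g_1|^q\ge\kappa^qw$. Take $w=n^{-1/(2\Lambda_K)}$, with $n\log n$ in place of $n$ if $\nu_J=\alpha$. By (S.10) and (S.11), $\chi^2\lesssim1/n$. The two-point method (Tsybakov (2009, Chapter 2)) shows that the minimax risk is at least a constant times $w$.

*The smooth term.* Let $\zeta_0\ne0$ be smooth and compactly supported, with more than $\alpha$ vanishing moments. Put $b=n^{-1/(2\beta+2a+1)}$. Take the design $f_0$ and the means
$$\kappa b^\beta\sum_j\sigma_j\,\zeta_0\{(x-x_j)/b\},\qquad\sigma_j\in\{0,1\}.$$
The number of terms is of order $1/b$, and their supports are disjoint subsets of $[-1,-1/2]$. By (S.10), changing one $\sigma_j$ gives $\chi^2\lesssim b^{2(\beta+1+\alpha)}=1/n$. Assouad's lemma then bounds the minimax risk below by a constant times $b^{q\beta}$. This completes the proof of Theorem 1.

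For Theorem 2, use the two-point construction with $K=1$. Add to both means a fixed small step function that vanishes to the left of $1/4$ and has $K-1$ jumps in $[1/4,1/2]$. In the Assouad construction, add a fixed small step function with $K$ jumps in $[-1/2,1/2]$. The bounds on $\chi^2$ are unchanged, and for small $\delta$ all these distributions belong to $\mathcal P_{K,\delta}$. ∎

### S5. Proof of Theorem 3

*Upper bound.* Put $r=(2K+2)D$. For each $k$, solving a triangular system gives a polynomial $E_k$ of degree $k$ such that $E\{E_k(x+U)\}=x^k$. Then $2n^{-1}\sum_iY_iE_k(W_i)$ is unbiased for $\int_{-1}^1x^kg$, and has variance $O(1/n)$.

Choose $\tilde g$, from a countable dense subset of the class, to minimise within $1/n$ the largest discrepancy from these estimates over $k<r$. Let $\Delta=\tilde g-g$ on $[-1,1]$, and $\Delta=0$ elsewhere. Put
$$\epsilon=n^{-1}+\max_{k<r}\Big|\int x^k\Delta\Big| .$$
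Then $E(\epsilon)\lesssim n^{-1/2}$.

Let $\phi$ be a test function on an interval with $|I|\le1$, and let $\Psi$ be its $D$-fold primitive from $-1$. Including $\pm1$, $\Delta$ has at most $2K+2$ knots. Let $Q$ be the Hermite interpolant of $\Psi$ with multiplicity $D$ at each. Its degree is less than $r$. Divided differences are bounded by derivatives, so Newton's formula shows that the coefficients of $Q$ are $O(|I|^{-r})$, whatever the spacing of the knots. By (S.2),
$$\Big|\int\Delta\phi\Big|=\Big|\int\Delta\,Q^{(D)}\Big|\lesssim\epsilon|I|^{-r}.$$

Take $h=1/4$ and $\alpha=r$. By Lemma 1, $|\Delta|\lesssim\epsilon$ on every piece longer than $h$. Each maximal run of the other pieces has at most $N$ members. As in Step 3 of Section S2, the restriction $F$ of $\Delta$ to such a run satisfies (4.1) up to a constant.

Since $\alpha>m_{N-1}$ for every admissible sequence, we have $\lambda_{N-1}\le\Gamma_{K,D}$. Proposition 1 and the boundedness of $\Delta$ give $\int|\Delta|^q\lesssim\epsilon^{1/\Gamma_{K,D}}$. Jensen's inequality completes the proof of the upper bound.

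*Lower bound.* If $K=1$, let $F=F_0=1_{[0,w)}$ and $\nu=0$. If $K\ge2$, take a sequence attaining $\Gamma_{K,D}$ and apply Lemma 2 with $\alpha=\nu=m_{N-1}$. Then $J=N-1$, so $d_N$ plays no role, $F=F_0$ and $\lambda_N=\Gamma_{K,D}$. In either case the moments of $F$ of order less than $\nu$ vanish, and $\int|x|^\nu|F|\lesssim w^{\Gamma_{K,D}}$.

Let $Y=\pm1$, $g_0=\kappa G_0$ and $g_1=\kappa G_1$. For small $\kappa$, both distributions belong to $\mathcal Q_{K,D}$. By Taylor's theorem,
$$|(F*f_U)(v)|\lesssim w^{\Gamma_{K,D}}\sup_{0\le x\le1}|f_U^{(\nu)}(v-x)|\lesssim w^{\Gamma_{K,D}}e^{C|v|}f_U(v).$$
The density of $W$ is at least $e^{-1/(2\sigma^2)}f_U$, so $\chi^2\lesssim w^{2\Gamma_{K,D}}$. Since $\int|g_0-g_1|^q\ge\kappa^qw$, the two-point method with $w=n^{-1/(2\Gamma_{K,D})}$ gives the result. ∎
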